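# A polynomial-time approximation scheme for the sequential competitive facility location problem under partially binary rule on minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential competitive facility location problem (SCFLP), a leader opens $p$ facilities and a follower answers with $r$ facilities. We prove that on planar networks, on networks excluding any fixed minor, and in the plane under any norm, the leader's optimal market share can be approached within any fixed fraction of the total demand in expected polynomial time. The budgets $p$ and $r$ are arbitrary, and neither is relaxed. The result holds under partially binary rule with arbitrary customer-specific distance decay, and more generally under every monotone rule that compares the best facilities of the two firms. It therefore covers the discrete $(r|p)$-centroid problem, which is $\Sigma_2^p$-hard on planar networks. The key step shows that, once both firms open a small common set of facilities, the market splits into independent local markets for all strategies simultaneously. We also obtain a relative guarantee for gravity utilities and an extension to bounded consideration sets. Finally, under standard complexity assumptions, no such scheme exists in three dimensions or with separate candidate sites for the two firms, and the exponent of the running time must grow polynomially with the accuracy.

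## 1 Introduction

Competitive facility location models describe firms that choose sites in order to attract the same customers. In the sequential model, the leader commits first, and the follower responds with full knowledge of the leader's sites. Even evaluating one decision of the leader then requires solving an NP-hard problem.

The outcome depends on the customer choice rule (Hakimi, 1990). Under binary rule, a customer uses only the most attractive open facility. Under proportional rule, demand is spread over all open facilities. Under partially binary rule, the customer selects the best facility of each firm and divides demand between the two in proportion to their utilities.

Guo et al. (2025) solved random instances in the plane under partially binary rule with up to 1000 customers and sites, which is remarkably large for a bilevel problem. We ask whether spatial instances are also tractable in the worst case. Our starting point is their observation that a customer's ranking of the leader's sites does not depend on the follower's decision. They use it to aggregate variables, and we use it to decompose the game.

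### 1.1 Solution approaches

Under binary rule, the SCFLP is the $(r|p)$-centroid problem of Hakimi (1983). On general networks it is $\Sigma_2^p$-complete and hard to approximate (Noltemeier et al., 2007), and it remains $\Sigma_2^p$-hard on planar networks (Davydov et al., 2014). The discrete problem is polynomially solvable on paths but NP-hard on trees (Spoerhase and Wirth, 2009); see de Berg et al. (2019) for the game on a line. In the plane, $\varepsilon$-nets give the leader constant-factor guarantees when $r=1$ (Banik et al., 2016; de Berg and van Wordragen, 2026).

Under proportional rule, Qi et al. (2024) gave an exact algorithm and an approximation whose ratio depends on the utilities. Xiao et al. (2026) gave a faster exact algorithm and showed that it can need exponentially many iterations. Under partially binary rule, the available methods are the heuristic of Biesinger et al. (2016) and the branch-and-cut algorithms of Guo et al. (2025).

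Local search yields approximation schemes for related single-level problems, such as $k$-median on minor-free networks (Cohen-Addad et al., 2019) and geometric maximum coverage (Chaplick et al., 2018). These analyses cut the instance along separators adapted to two fixed solutions. That is insufficient here, because the follower's response changes with the leader's decision and may exploit the cuts. We know of no published approximation scheme for the leader on planar networks under any of the three rules.

### 1.2 Contributions

1. We give an algorithm that solves the leader's problem on minor-free networks within $\varepsilon$ times the total demand, for all $p$ and $r$ (Theorem 2.2). It also computes the optimal value to this accuracy.
2. We prove a decomposition theorem that holds for all strategies of both firms at once (Theorem 3.4). Combined with linear programming (LP) rounding and a single price on the follower's facilities, it reduces the bilevel problem to a knapsack problem.
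3. For gravity utilities and bounded $r/p$, we obtain a $(1-\varepsilon)$-approximation (Corollary 6.2). We also extend the scheme to customers who consider a bounded number of facilities of each firm (Theorem 6.3).
4. We show that the additive error, the restriction on the dimension, the common candidate set, and the growth of the exponent are each unavoidable in general (Theorem 7.1).

### 1.3 Organization and notations

Section 2 formulates the problem and states the main theorem. Sections 3 and 4 develop its two ingredients, and Section 5 assembles the algorithm. Sections 6 and 7 contain the extensions and the hardness results, and Section 8 concludes.

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$, applied to vectors componentwise. The excluded minor $K_h$ is fixed, and constants, including those in $O(\cdot)$, may depend on $h$.

## 2 Problem formulation

Customer $i\in[m]$ has demand $w_i>0$ and utility $v_{ij}>0$ for site $j\in[n]$. As in Guo et al. (2025), both firms choose from $[n]$ and may use the same site. Let $w(I)=\sum_{i\in I}w_i$, $W=w([m])$, and $v_i(S)=\max_{j\in S}v_{ij}$, with $v_i(\varnothing)=0$.

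A *monotone rule* consists of functions $\varphi_i:\mathbb R_+^2\to[0,1]$ that are nondecreasing in the first argument and nonincreasing in the second. If the leader opens $X$ and the follower opens $Y$, the leader receives
$$g(X,Y)=\sum_{i=1}^m w_i\,\varphi_i\big(v_i(X),v_i(Y)\big),$$
and the follower receives the rest. For $p,r\in[n]$, the SCFLP is
$$\mathrm{OPT}=\max_{|X|\le p}G(X),\qquad G(X)=\min_{|Y|\le r}g(X,Y).$$
By monotonicity, requiring $|X|=p$ and $|Y|=r$ gives the same problem.

The partially binary rule is $\varphi_i(a,b)=a/(a+b)$, with $0/0=0$. The binary rule with ties awarded to the leader is $\varphi_i(a,b)=\mathbf 1[a\ge b]$. Brand preferences and existing facilities also give monotone rules. The input consists of $p$, $r$, and the rational numbers $w_i$, $v_{ij}$ and $\varphi_i(a,b)$ for $a,b\in\{0,v_{i1},\dots,v_{in}\}$. Its size is denoted by $N$.

**Definition 2.1.** An instance is *$K_h$-minor-free* if its customers and sites can be placed at vertices of a connected $K_h$-minor-free graph $H$ with positive edge lengths so that the shortest-path distance satisfies
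$$d(i,j)\le d(i,j')\ \Longrightarrow\ v_{ij}\ge v_{ij'}.\tag{1}$$
The length of an edge may depend on the direction of travel.

An instance in a normed plane that satisfies (1) is $K_5$-minor-free. To see this, draw all segments between customers and sites and subdivide them at their intersections. The resulting planar network preserves all customer–site distances. Our algorithm does not need to know $H$.

**Theorem 2.2.** *There is a randomized algorithm that, given a $K_h$-minor-free instance with a monotone rule and a rational $\varepsilon\in(0,1)$, returns a set $X$ with $|X|\le p$ and a number $\eta$ such that*
$$\eta\le G(X)\le \mathrm{OPT}\le\eta+\varepsilon W.$$
*The output is always correct, and the expected running time is $N^{O(\varepsilon^{-12})}$.*

The next lemma lets either firm give up a few facilities at a small loss, whatever its opponent does.

**Lemma 2.3.** *Let $k$ be an integer and $|S|\le(1+\delta)k$. One can find $S'\subseteq S$ with $|S'|\le k$ such that the customers with $v_i(S')\ne v_i(S)$ have total demand at most $\delta W$.*

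*Proof.* Suppose $|S|>k$. Assign each customer to a best site in $S$, and delete the $|S|-k$ sites with the least assigned demand. They carry demand at most $W(|S|-k)/|S|\le\delta W$. ∎

## 3 A decomposition into local markets

A *level set* of customer $i$ is a set $\{j:v_{ij}\ge a\}$. By (1), every nonempty level set $D$ has the form $\{j:d(c_D,j)\le\rho_D\}$, where $c_D$ is the customer's vertex. If both firms open a set $B$, then the only further sites that matter to customer $i$ are those in the level set $\{j:v_{ij}>v_i(B)\}$. We choose $B$ so that these sets overlap little, and then separate them.

### 3.1 Properties of level sets

The first lemma uses no geometry. It is a form of the approximately stable committees of Cheng et al. (2020) and Jiang et al. (2020). Appendix A gives a proof along their lines.

**Lemma 3.1.** *For $k\in[n]$ and $\gamma\in(0,1)$, one can find in polynomial time a set $B$ with $1\le|B|\le k$ and a set $I\subseteq[m]$ with $w(I)\ge(1-\gamma)W$ such that*
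$$w\big(\{i\in I:v_{ij}>v_i(B)\}\big)\le \frac{2W}{\gamma k},\qquad\forall\, j\in[n].$$

In the next two lemmas the instance is $K_h$-minor-free, and families may contain repeated sets. Call two members of a family an *exclusive pair* if some site lies in both and in no other member. The Voronoi argument below is the one used by Browne and Chang (2026) to construct support graphs for balls.

**Lemma 3.2.** *There is a constant $c_1$ such that every family of $s$ level sets has at most $c_1s$ exclusive pairs, and the sites have at most $(s+1)^{c_1}$ distinct patterns of membership in the family.*

*Proof.* We may discard empty members. Put $e_D(u)=d(c_D,u)-\rho_D$, so that $j\in D$ if and only if $e_D(j)\le0$. Assign each vertex $u$ of $H$ to the *cell* of the member minimizing $e_D(u)$, breaking ties by a fixed order. If $u$ is in the cell of $D$, the triangle inequality shows that every shortest path from $c_D$ to $u$ is in that cell. Hence nonempty cells are connected. Contracting them gives a $K_h$-minor-free graph, so only $O(s)$ pairs of cells are adjacent (Mader, 1967).

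Suppose that $j$ lies in $D$ and $D'$ only. Then $j$ is in the cell of one of them, say $D$. Let $u$ be on a shortest path from $c_{D'}$ to $j$, and let $u$ be in the cell of $D''$. Then
$$e_{D''}(j)\le e_{D''}(u)+d(u,j)\le e_{D'}(u)+d(u,j)=e_{D'}(j)\le0,$$
so $D''\in\{D,D'\}$. Thus either the two cells are adjacent, or $c_{D'}$ is in the cell of $D$. The second case accounts for at most $s$ pairs. This proves the first claim.

If the sites realize all $2^k$ patterns on some $k$ members, then all $\binom k2$ pairs are exclusive in that subfamily, so $k=O(1)$. The second claim follows from the Sauer–Shelah lemma. ∎

We use the following theorem of Korhonen and Lokshtanov (2024), which extends a separator theorem of Lee (2017). For every fixed graph $F$, there is a randomized polynomial-time algorithm with this guarantee: given a graph with $s\ge2$ vertices and $e$ edges that does not contain $F$ as an induced minor, it finds $O_F(\sqrt e)$ vertices whose removal leaves components with at most $2s/3$ vertices. The output can be checked, so repetition makes the algorithm error-free.

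**Lemma 3.3.** *Let $\Gamma$ be the intersection graph of $s\ge2$ nonempty level sets such that each site lies in at most $\Delta$ of them, where $\Delta\ge2$. In expected polynomial time one can find at most $c_2\sqrt{\Delta s}$ vertices whose removal leaves components with at most $2s/3$ vertices. Here $c_2\ge1$ is a constant.*

*Proof.* We count edges by the sampling method of Clarkson and Shor (1989). Keep each set independently with probability $1/\Delta$. An edge of $\Gamma$ becomes an exclusive pair of the sample with probability at least $\Delta^{-2}(1-1/\Delta)^{\Delta-2}\ge1/(3\Delta^2)$. By Lemma 3.2, the expected number of exclusive pairs is at most $c_1s/\Delta$. So $\Gamma$ has at most $3c_1\Delta s$ edges.

Let $R_D$ be the set of vertices on shortest paths from $c_D$ to sites in $D$. It is connected in $H$. If $u$ lies on such a path to $j\in D$, and $j_u$ is a site nearest to $u$, then
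$$d(c_D,j_u)\le d(c_D,u)+d(u,j)=d(c_D,j),$$
so $j_u\in D$. Therefore $R_D$ meets $R_{D'}$ if and only if $D$ meets $D'$.

Let $F$ be $K_h$ with every edge subdivided once, and suppose that $F$ is an induced minor of $\Gamma$. Taking the union of the $R_D$ over each branch set gives connected sets $U_a$ and $U_{ab}$ in $H$, indexed by the vertices and edges of $K_h$. Two of these sets intersect exactly when the corresponding vertices of $F$ are adjacent. Thus the $U_a$ are disjoint, and the $U_{ab}$ contain disjoint paths that join $U_a$ to $U_b$ and avoid every other $U_c$. This gives a $K_h$ minor of $H$, a contradiction. The separator theorem therefore applies. ∎

### 3.2 The decomposition

For $\delta\in(0,1)$, set $K=\lceil C\delta^{-5}\rceil$, where $C=32(48c_2)^2$.

**Theorem 3.4.** *Consider a $K_h$-minor-free instance and an integer $q$ with $K\le q\le n$. In expected polynomial time one can find $B\subseteq[n]$, a partition $I_0,I_1,\dots,I_T$ of $[m]$, and disjoint sets $J_1,\dots,J_T\subseteq[n]\setminus B$ such that*

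*(i) $|B|\le\delta q$, $w(I_0)\le\delta W$, and $T\le q$;*

*(ii) $w(I_t)\le\delta KW/q$ whenever $J_t\neq\varnothing$;*

*(iii) $v_i(B\cup S)=v_i(B\cup(S\cap J_t))$ for all $t\in[T]$, $i\in I_t$, and $S\subseteq[n]$.*

*Proof.* Apply Lemma 3.1 with $k=\lfloor\delta q\rfloor\ge\delta q/2$ and $\gamma=\delta/2$, and put $[m]\setminus I$ into $I_0$. For $i\in I$, let $D_i=\{j:v_{ij}>v_i(B)\}$. For each site, the customers whose set $D_i$ contains it have demand at most
$$\tau:=8W/(\delta^2q)\le W.$$
The customers with $D_i=\varnothing$ form one part $I_t$, with $J_t=\varnothing$.

Let $u=\tau/m$, and take $\lceil w_i/u\rceil$ copies of each nonempty $D_i$. There are at most $W/u+m\le2W/u$ copies, a polynomial number. Each site lies in at most $\Delta:=2m$ of them. Apply Lemma 3.3 repeatedly to the components of their intersection graph until every component has at most $s_0=(48c_2/\delta)^2\Delta$ vertices.

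When a component of size $s$ is split, charge $c_2\sqrt{\Delta/s}$ to each of its vertices. These charges pay for the removed vertices. The successive components containing a vertex shrink by a factor of at least $3/2$, so its total charge is at most
$$c_2\sqrt{\Delta/s_0}\,\sum_{l\ge0}(2/3)^{l/2}\le\delta/8 .$$
Hence at most $\delta W/(4u)$ copies are removed. Move to $I_0$ every customer that loses at least half of its copies. This adds demand at most $\delta W/2$.

The surviving copies of any other customer form a clique, and so lie in one component. Group these customers by component into parts $I_t$, and set $J_t=\bigcup_{i\in I_t}D_i$. The $J_t$ are disjoint, (iii) holds, and
$$w(I_t)\le2us_0=CW/(\delta^4q)\le\delta KW/q .$$
Finally, while two of these parts have demand at most $\delta KW/(2q)$ each, merge them and their site sets. This preserves (ii) and (iii) and gives $T\le2q/(\delta K)+2\le q$. ∎

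We call $(I_t,J_t)$ a *local market*. A set $S$ of at most $q$ sites has more than $K$ sites in at most $q/K$ local markets. By (ii),
$$\sum_{t:\,|S\cap J_t|>K}w(I_t)\le\delta W\qquad\text{whenever }|S|\le q.\tag{2}$$

## 4 An LP rounding algorithm against a small follower

We will apply Theorem 3.4 with $q=\min\{p,r\}$, so that both firms can afford $B$. By (2), the smaller firm can be limited to $K$ facilities per local market. The larger firm may need arbitrarily many, so its choices cannot be enumerated. We handle it by a second decomposition.

**Proposition 4.1.** *Consider a $K_h$-minor-free instance with a monotone rule, integers $0\le\ell\le K$ and $k\ge0$, and a rational $\lambda\ge0$, all part of the input. Let*
$$\Phi(X)=\min_{|Y|\le\ell}\big(g(X,Y)+\lambda|Y|\big).$$
*In expected time $N^{O(\delta^{-12})}$, one can find $X$ with $|X|\le k$ and $\Phi(X)\ge\max_{|S|\le k}\Phi(S)-5\delta W$.*

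*Proof.* We may assume $k\le n$. Let $k_0=C'\delta^{-12}\ge K$ for a sufficiently large constant $C'$. If $k\le k_0$, enumerate all solutions. Otherwise apply Theorem 3.4 with $q=k$. For $S\subseteq J_t$ with $|S|\le K$, define
$$a_t(S,Y)=\sum_{i\in I_t}w_i\,\varphi_i\big(v_i(B\cup S),v_i(Y)\big).$$
Solve the following LP, which has size $N^{O(K)}$:
$$
\begin{aligned}
\max\quad&\zeta\\
\text{s.t.}\quad&\zeta\le\lambda|Y|+\sum_{t,S}a_t(S,Y)\,z_{tS},&&\forall\, Y\text{ with }|Y|\le\ell,\\
&\sum_Sz_{tS}=1,&&\forall\, t\in[T],\\
&\sum_{t,S}|S|\,z_{tS}\le k,\qquad z\ge0.
\end{aligned}
$$
Let $X^*$ maximize $\Phi$ subject to $|X^*|\le k$. Selecting $X^*\cap J_t$ when it has at most $K$ sites, and $\varnothing$ otherwise, is feasible. By Theorem 3.4, monotonicity and (2), the optimal value satisfies $\zeta^*\ge\Phi(X^*)-2\delta W$.

Draw sets $S_t$ independently with $\Pr[S_t=S]=z_{tS}$, and put
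$$Z=\max_{|Y|\le\ell}\Big|\sum_t\big(a_t(S_t,Y)-\mathbb E\,a_t(S_t,Y)\big)\Big|.$$
We need a bound on $\mathbb EZ$ that is independent of $n$, which a union bound over $Y$ would not give. Markets with $J_t=\varnothing$ contribute nothing to $Z$, and we omit them in this estimate. With independent uniform signs $\sigma_t$, symmetrization gives
$$\mathbb EZ\le2\,\mathbb E\max_Y\Big|\sum_t\sigma_ta_t(S_t,Y)\Big|.$$

Independently for each $t$, draw $i_t\in I_t$ with probability proportional to demand, and draw $U_t$ uniformly from $[0,1]$. Set $\alpha_t=v_{i_t}(B\cup S_t)$ and
$$b_t(Y)=w(I_t)\,\mathbf 1\big[\varphi_{i_t}(\alpha_t,v_{i_t}(Y))>U_t\big].$$
Since $\mathbb E[b_t(Y)\mid S_t]=a_t(S_t,Y)$, Jensen's inequality yields
$$\mathbb EZ\le2\,\mathbb E\max_Y\Big|\sum_t\sigma_tb_t(Y)\Big|.\tag{3}$$

Condition on all $S_t$, $i_t$ and $U_t$. By monotonicity, $D_t=\{j:\varphi_{i_t}(\alpha_t,v_{i_tj})\le U_t\}$ is a level set. For nonempty $Y$, we have $b_t(Y)=w(I_t)\mathbf 1[Y\cap D_t=\varnothing]$. By Lemma 3.2 and $T\le k$, there are at most $1+(k+1)^{c_1K}$ distinct vectors $b(Y)$. Each has squared norm at most $\sum_tw(I_t)^2\le\delta KW^2/k$.

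For $M$ vectors $b$ of norm at most $R$, one has $\mathbb E\max_b|\langle\sigma,b\rangle|\le R\sqrt{2\ln(2M)}$ (Boucheron et al., 2013). Thus (3) gives
$$\mathbb EZ=O\Big(W\sqrt{\delta K^2\ln k/k}\Big)=O\Big(W\sqrt{\delta^{-9}\ln k/k}\Big),$$
which is at most $\delta W/4$ for $k>k_0$. By Markov's inequality, $\Pr[Z>\delta W]\le1/4$.

The sum $\sum_t|S_t|$ has mean at most $k$ and variance at most $Kk$. By Chebyshev's inequality, it exceeds $(1+\delta)k$ with probability at most $K/(\delta^2k)\le1/4$.

Both bad events can be tested, so we resample until neither occurs. Then $B\cup\bigcup_tS_t$ has at most $(1+2\delta)k$ sites and $\Phi$-value at least $\zeta^*-\delta W$. Lemma 2.3 reduces it to $k$ sites at a further loss of at most $2\delta W$. ∎

Taking $\ell=0$ and the rule $(a,b)\mapsto1-\varphi_i(v_i(X),a)$ solves the follower's problem.

**Corollary 4.2.** *Given $X$ and $k$, one can find in the same time a set $Y$ with $|Y|\le k$ and $g(X,Y)\le\min_{|S|\le k}g(X,S)+5\delta W$.*

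## 5 The overall algorithmic framework

We now prove Theorem 2.2. Let $\delta=\varepsilon/12$.

If $r<K$, apply Proposition 4.1 with $\ell=r$, $k=p$ and $\lambda=0$, and compute $\eta=G(X)$ by enumeration. If $p<K$, use Corollary 4.2 to find a response $Y$ to every feasible $X$, and return the $X$ maximizing $\eta=g(X,Y)-5\delta W$.

From now on, assume $q:=\min\{p,r\}\ge K$, and fix the decomposition of Theorem 3.4.

### 5.1 A separable game

For $S,S'\subseteq J_t$ and $X,Y\subseteq[n]$, let
$$g_t(S,S')=\sum_{i\in I_t}w_i\,\varphi_i\big(v_i(B\cup S),v_i(B\cup S')\big),\qquad \hat g(X,Y)=\sum_{t=1}^Tg_t(X\cap J_t,Y\cap J_t).$$
Theorem 3.4 implies
$$0\le g(B\cup X,B\cup Y)-\hat g(X,Y)\le\delta W,\qquad\forall\, X,Y.\tag{4}$$

If $p\le r$, let $\mathcal X_t=\{S\subseteq J_t:|S|\le K\}$ and $\mathcal Y_t=2^{J_t}$. If $p>r$, exchange these two definitions. A leader's set $X\subseteq\bigcup_tJ_t$ is *admissible* if $|X|\le p$ and $X\cap J_t\in\mathcal X_t$ for all $t$. Admissible sets of the follower are defined in the same way, with $r$ and $\mathcal Y_t$.

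By (2), every feasible set $S$ of either firm has an admissible subset $S^\circ$ such that replacing $S$ by $S^\circ$ changes $\hat g$ by at most $\delta W$, whatever the opponent does. Let $\hat G(X)$ be the minimum of $\hat g(X,Y)$ over admissible $Y$.

**Lemma 5.1.** *(i) Some admissible $X$ has $\hat G(X)\ge\mathrm{OPT}-3\delta W$. (ii) From any admissible $X$, one can compute $X'$ with $|X'|\le p$ and $G(X')\ge\hat G(X)-2\delta W$.*

*Proof.* (i) Let $X$ be optimal for the SCFLP, and let $Y$ be admissible. Reduce $B\cup Y$ to a set $Y'$ of at most $r$ sites by Lemma 2.3. By (4) and monotonicity,
$$\hat g(X^\circ,Y)\ge g(B\cup X,B\cup Y)-2\delta W\ge g(X,Y')-3\delta W\ge\mathrm{OPT}-3\delta W.$$
(ii) Reduce $B\cup X$ to a set $X'$ of at most $p$ sites by Lemma 2.3. For $|Y|\le r$,
$$g(X',Y)\ge g(B\cup X,B\cup Y)-\delta W\ge\hat g(X,Y)-\delta W\ge\hat g(X,Y^\circ)-2\delta W.\qquad∎$$

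### 5.2 A single-level reformulation

The local markets now interact only through the two budgets. We replace the follower's budget by a price. A threshold plays a similar role in the algorithms for paths and lines (Spoerhase and Wirth, 2009; de Berg et al., 2019). Define
$$\Phi_{t\lambda}(S)=\min_{S'\in\mathcal Y_t}\big(g_t(S,S')+\lambda|S'|\big),\qquad L(X,\lambda)=\sum_t\Phi_{t\lambda}(X\cap J_t)-\lambda r.$$
Let $\nu=\delta W/n$ and $\Lambda=\{0,\nu,2\nu,\dots,(\lfloor n/\delta\rfloor+1)\nu\}$.

**Lemma 5.2.** *Every admissible $X$ satisfies $\hat G(X)-2\delta W\le\max_{\lambda\in\Lambda}L(X,\lambda)\le\hat G(X)$.*

*Proof.* The upper bound is weak duality. For the lower bound, let $Y(\lambda)$ be the union over $t$ of a minimizer in $\Phi_{t\lambda}(X\cap J_t)$. If $|Y(0)|\le r$, then $\hat G(X)\le L(X,0)$, and we are done.

Otherwise, note that $Y(\lambda)=\varnothing$ for $\lambda>W$. So there are consecutive $\lambda,\lambda+\nu\in\Lambda$ with $|Y(\lambda)|>r\ge|Y(\lambda+\nu)|$. Change $Y(\lambda+\nu)$ into $Y(\lambda)$ one market at a time. Some step goes from a set $Y^-$ with $|Y^-|\le r$ to a set $Y^+$ with $|Y^+|>r$.

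In market $t$, a minimizer for price $\lambda+\nu$ is within $\nu|J_t|$ of optimal for price $\lambda$. Hence
$$\hat g(X,Y^+)+\lambda|Y^+|\le L(X,\lambda)+\lambda r+\nu n,$$
so $\hat g(X,Y^+)\le L(X,\lambda)+\delta W$. The sets $Y^-$ and $Y^+$ differ in one market, whose demand is at most $\delta KW/q\le\delta W$. Since $Y^-$ is admissible, $\hat G(X)\le L(X,\lambda)+2\delta W$. ∎

### 5.3 Solving the reformulation

**Lemma 5.3.** *For $t\in[T]$, $\lambda\in\Lambda$ and $0\le k\le p$, one can compute in expected time $N^{O(\delta^{-12})}$ a set $X_{t\lambda k}\in\mathcal X_t$ of size at most $k$ and a number $u_{t\lambda k}$ with*
$$\max_{S\in\mathcal X_t,\,|S|\le k}\Phi_{t\lambda}(S)-5\delta w(I_t)\le u_{t\lambda k}\le\Phi_{t\lambda}(X_{t\lambda k}).$$

*Proof.* The case $J_t=\varnothing$ is trivial. Otherwise, market $t$ is a $K_h$-minor-free instance with total demand $w(I_t)$ and the monotone rule
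$$(a,b)\mapsto\varphi_i\big(\max\{a,v_i(B)\},\max\{b,v_i(B)\}\big).$$
If $p>r$, apply Proposition 4.1 with $\ell=K$, and evaluate the resulting set by enumerating $\mathcal Y_t$.

If $p\le r$, enumerate the sets $S\in\mathcal X_t$ with $|S|\le k$. For each $S$, apply Corollary 4.2 with every follower budget $0,\dots,|J_t|$, and take the smallest resulting value of $g_t(S,S')+\lambda|S'|$. This estimate lies between $\Phi_{t\lambda}(S)$ and $\Phi_{t\lambda}(S)+5\delta w(I_t)$. Choose the $S$ with the largest estimate, and subtract $5\delta w(I_t)$ from that estimate. ∎

*Proof of Theorem 2.2.* By dynamic programming over the markets, compute
$$\hat\eta=\max_{\lambda\in\Lambda}\ \max_{k_1+\dots+k_T\le p}\Big(\sum_tu_{t\lambda k_t}-\lambda r\Big).$$
Let $X=\bigcup_tX_{t\lambda k_t}$ for a maximizer. Return the set $X'$ of Lemma 5.1(ii), together with $\eta=\hat\eta-2\delta W$. By Lemmas 5.1–5.3,
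$$G(X')\ge\hat G(X)-2\delta W\ge L(X,\lambda)-2\delta W\ge\eta.$$
The same lemmas give $\hat\eta\ge\mathrm{OPT}-(3+2+5)\delta W$, so $\mathrm{OPT}\le\eta+\varepsilon W$. Lemma 5.3 is called $O(n^3/\delta)$ times, which gives the running time. ∎

## 6 Relative error and larger consideration sets

An additive guarantee becomes a relative one when the leader can secure a constant fraction of the demand. The next theorem provides such a fraction in every metric space. For $p=r=1$, it is related to the plurality points studied by Filtser and Filtser (2020). It is proved in Appendix B.

**Theorem 6.1.** *Let the customers and sites lie in a metric space, and suppose that $v_{ij'}\le Av_{ij}$ whenever $d(i,j)\le7d(i,j')$. Under partially binary rule,*
$$\mathrm{OPT}\ge\frac{e^{-1-r/p}}{1+A}\,W.$$

Gravity utilities $v_{ij}=(c+d(i,j))^{-\beta}$, with $c,\beta>0$, satisfy the hypothesis with $A=7^\beta$. They include the utilities used in the benchmark of Biesinger et al. (2016).

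**Corollary 6.2.** *Consider $K_h$-minor-free instances under partially binary rule that satisfy the hypothesis of Theorem 6.1 with bounded $A$ and $r/p$. For every fixed $\varepsilon>0$, a feasible $X$ with $G(X)\ge(1-\varepsilon)\mathrm{OPT}$ can be found in expected polynomial time.*

*Proof.* Apply Theorem 2.2 with a constant accuracy of at most $\varepsilon e^{-1-r/p}/(1+A)$. ∎

Next, suppose that each customer considers the $\kappa$ best facilities of each firm, as in the limited choice rule of Lin and Tian (2021). Let $v_i^\kappa(S)$ be the sum of the $\min\{\kappa,|S|\}$ largest utilities in $S$. The leader's share of customer $i$ is
$$\frac{v_i^\kappa(X)}{v_i^\kappa(X)+v_i^\kappa(Y)}.$$
This is the partially binary rule for $\kappa=1$ and the proportional rule for $\kappa\ge\max\{p,r\}$. Appendix C proves the following extension.

**Theorem 6.3.** *Theorem 2.2 also holds under this rule, with expected running time $N^{(2\kappa/\varepsilon)^{O(1)}}$.*

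## 7 Hardness results

Call a feasible $X$ *$\varepsilon$-optimal* if $G(X)\ge\mathrm{OPT}-\varepsilon W$. The following theorem, proved in Appendix D, marks the limits of Theorem 2.2.

**Theorem 7.1.** *There is a constant $\varepsilon_0>0$ such that the following hold under partially binary rule with utilities satisfying (1).*

*(i) On planar networks, for every fixed $\alpha>0$, it is NP-hard to find a feasible $X$ with $G(X)\ge\alpha\,\mathrm{OPT}$, even if $p=1$.*

*(ii) In Euclidean $\mathbb R^3$, it is NP-hard to find an $\varepsilon_0$-optimal solution.*

*(iii) In the Euclidean plane, it is NP-hard to find an $\varepsilon_0$-optimal solution if the two firms have separate candidate sets.*

*(iv) In the plane with the maximum norm, no algorithm finds $\varepsilon$-optimal solutions in time $f(\varepsilon)N^{o(1/\sqrt\varepsilon)}$ for a computable $f$, even if $r=1$, unless the exponential time hypothesis fails.*

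The same conclusions hold for randomized algorithms under the randomized versions of the assumptions.

## 8 Conclusions

We have shown that the leader's problem on minor-free networks has an additive approximation scheme for all budgets and all monotone rules that compare the best facilities of the two firms. A small common set of facilities separates the market for both firms at once, and a single price then replaces the follower's budget.

The exponent is far too large for the scheme to compete with branch-and-cut in practice. Its optimal order lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-12}$. Whether a scheme exists under proportional rule with unbounded consideration sets remains open.

## Appendix A. Proof of Lemma 3.1

Normalize $W=1$, and let $\mu_j(S)=w(\{i:v_{ij}>v_i(S)\})$. Given a distribution $\pi$ on $[n]$, let $S$ consist of $k$ independent samples from $\pi$. For any customer, one further sample is strictly better than all $k$ with probability at most $1/(k+1)$. The method of conditional expectations therefore finds a set $S$ with $1\le|S|\le k$ and $\sum_j\pi_j\mu_j(S)\le1/k$.

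We now use the approachability argument of Blackwell (1956). Start with $x^0=0\in\mathbb R^n$. For $s=1,\dots,Q:=nk^2$, find such a set $S_s$ for $\pi$ proportional to $(x^{s-1})^+$, taking $\pi$ uniform if this vector is zero. Put $x^s=x^{s-1}+\mu(S_s)-\mathbf 1/k$. By the choice of $S_s$,
$$\|(x^s)^+\|^2\le\|(x^{s-1})^++\mu(S_s)-\mathbf 1/k\|^2\le\|(x^{s-1})^+\|^2+n.$$
Thus $x^Q_j\le\sqrt{nQ}=Q/k$, and so $\sum_s\mu_j(S_s)\le2Q/k$ for all $j$.

Let $\theta_i$ be the $\lceil\gamma Q\rceil$-th smallest of $v_i(S_1),\dots,v_i(S_Q)$. A customer with $v_{ij}>\theta_i$ is counted in at least $\gamma Q$ of the terms $\mu_j(S_s)$. Hence
$$w(\{i:v_{ij}>\theta_i\})\le2/(\gamma k).$$
Each customer has $v_i(S_s)<\theta_i$ for fewer than $\gamma Q$ indices $s$. So for some $s$, the set $I=\{i:v_i(S_s)\ge\theta_i\}$ has demand at least $1-\gamma$. Take this $I$ and $B=S_s$. ∎

## Appendix B. Proof of Theorem 6.1

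Normalize $W=1$, and draw $p$ customers independently according to $w$. Let $a_i$ be the distance from $i$ to the nearest drawn customer, and let $t_i=w(\{i':d(i,i')<a_i\})$.

The expectation $\mathbb E(1-t_i)^l$ is the probability that, among $p+l$ draws, the minimum distance to $i$ is attained by one of the first $p$. By symmetry, it is at least $p/(p+l)$. Put $M=\lfloor pe^{1+r/p}\rfloor$ and
$$\psi(t)=\sum_{l=0}^{M-1}(1-t)^l\le\min\{M,1/t\}.$$
We can then fix a draw for which
$$\sum_iw_i\psi(t_i)\ge\sum_{l=0}^{M-1}\frac p{p+l}\ge p\ln(1+M/p)\ge p+r.\tag{5}$$
Let $X$ consist of a nearest site to each drawn customer.

For a site $j$, let $C_j=\{i:d(i,j)<a_i/3\}$. If $i,i'\in C_j$, then
$$3d(i,i')<a_i+a_{i'}\le2a_i+d(i,i'),$$
so $d(i,i')<a_i$. Hence $t_i\ge w(C_j)$ for $i\in C_j$, and $\sum_{i\in C_j}w_i\psi(t_i)\le1$.

Now let $|Y|=r$. By (5), the customers outside $\bigcup_{j\in Y}C_j$ have demand at least $p/M\ge e^{-1-r/p}$. For such a customer $i$, with nearest drawn customer $z$,
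$$d(i,X)\le a_i+d(z,Y)\le2a_i+d(i,Y)\le7d(i,Y).$$
So $v_i(Y)\le Av_i(X)$, and the leader receives at least $w_i/(1+A)$ from $i$. ∎

## Appendix C. Proof of Theorem 6.3

The leader's share is still nondecreasing in $X$ and nonincreasing in $Y$. Apart from this, the proof of Theorem 2.2 uses the form of the rule in three places. We adapt each of them. In a local instance, the common sites from the first decomposition remain open for both firms and are not candidates; the arguments below are unaffected by such sites.

*Lemma 2.3.* Charge $w_i$ to each of the at most $\kappa$ sites of $S$ that customer $i$ considers, and delete the least charged sites. The affected demand is at most $\kappa\delta W$.

*Theorem 3.4.* Take $K=\lceil C\kappa^3\delta^{-5}\rceil$. Apply Lemma 3.1 $\kappa$ times, with $k=\lfloor\delta q/\kappa\rfloor$ and $\gamma=\delta/(2\kappa)$, each time to the sites not yet chosen. Let $B$ be the union of the resulting disjoint sets $B_1,\dots,B_\kappa$, and let $I$ be the intersection of the resulting customer sets. Put
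$$D_i=\{j\notin B:v_{ij}>\min_s v_i(B_s)\}.$$
These are level sets of the instance on $[n]\setminus B$. For each site, the customers in $I$ whose set contains it have demand at most $\tau=8\kappa^3W/(\delta^2q)$. A site outside $B\cup D_i$ is no better for $i$ than each of $\kappa$ distinct sites of $B$, so it can be ignored once $B$ is open. The rest of the proof is unchanged and gives (iii) for $v_i^\kappa$.

*The bound on $\mathbb EZ$.* For $\ell=0$, as in Corollary 4.2, there is a single vector $(a_t(S_t,\varnothing))_t$, and no counting is needed. For $\ell>0$, let $b_t(Y)$ be $w(I_t)$ times the leader's share of customer $i_t$. Then (3) still holds.

Condition on $S_t$ and $i_t$, and let $\alpha$ be the leader's total utility for $i_t$. If $\alpha=0$, the share is constant. Otherwise put $\xi=\delta/16$. In the follower's total, cap each utility at $\alpha/\xi$ and round it down to a multiple of $\xi\alpha/\kappa$. If no considered utility is capped, that total changes by at most $\xi\alpha$. If one is capped, both the true and the rounded share are at most $\xi$. In either case the share changes by at most $\xi$.

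The rounded utility of a site is determined by its membership in at most $\kappa/\xi^2$ level sets of $i_t$. By Lemma 3.2, there are at most $(K+1)(k\kappa/\xi^2+1)^{c_1K}$ rounded vectors. Therefore
$$\mathbb EZ\le2\xi W+O\Big(W\sqrt{\delta K^2\ln(k\kappa/\delta)/k}\Big).$$
This is at most $\delta W/4$ once $k$ exceeds a threshold $k_0$ that is polynomial in $\kappa/\delta$.

Every error term in Sections 4 and 5 grows by a factor of at most $\kappa$. We multiply the offsets defining $u_{t\lambda k}$ and $\eta$ by $\kappa$, and take $\delta=\varepsilon/(12\kappa)$. ∎

## Appendix D. Proof of Theorem 7.1

For (i)–(iii) we use the following gap problem. Given a graph $(V,E)$ of maximum degree three and positive integers $k\le|V|$ and $M\le|E|$, distinguish between two cases:

- *Yes:* some $k$ vertices cover all edges.
- *No:* every $k$ vertices miss at least $M$ edges.

For every fixed $M$, this is NP-hard on planar graphs: take $M$ disjoint copies of a vertex cover instance of Garey and Johnson (1977). On general graphs, it is NP-hard with $M=\lceil\gamma|E|\rceil$ for some constant $\gamma>0$ (Chlebík and Chlebíková, 2006).

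**Statements (i) and (ii).** The sites are $V\cup\{s\}$, and $p=1$, $r=k+1$. Let $\theta=1/W$. Each edge is a customer of demand one, with utility $1$ for its endpoints, $\theta$ for the other vertices, and $\theta^2$ for $s$. One more customer has demand $w_0$, utility $1$ for $s$, and utility $\theta$ elsewhere.

We have $w_0/2\le G(\{s\})\le w_0/2+1$, since the follower can open $s$ and a vertex. Now let $x\in V$. In the Yes case, the follower opens $s$ and a cover, so $G(\{x\})\le3/2+1$. In the No case, the follower misses at least $M-3$ edges, so $G(\{x\})\ge(M-3)/2$.

For (i), take $w_0=\sqrt M$, where $M$ is a sufficiently large constant square. Then an $\alpha$-approximate solution is $\{s\}$ exactly in the Yes case. To obtain a planar network, give the edges unit length, put each edge customer at the midpoint of its edge, and join the components by bridges. Attach $s$ by a very long edge, and put the last customer there. Condition (1) holds.

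For (ii), take $M=\lceil\gamma|E|\rceil$ and $w_0=M/2$. In either case, the wrong choice between $s$ and $V$ loses at least $M/4-5/2=\Omega(W)$. Number the vertices, and place vertex $a$ at $x(a)=(a,a^2,a^3)$. For an edge $\{a,b\}$, the polynomial
$$P(t)=(t-a)^2(t-b)^2\big((t+a+b)^2+1+2a^2+2ab+2b^2\big)$$
has coefficients $1,0,1$ at $t^6,t^5,t^4$. Hence there is $c\in\mathbb Q^3$ such that $\|x(t)-c\|^2-P(t)$ is constant. Put the edge customer at $c$. Since $P$ is positive except at $a$ and $b$, these are strictly its two nearest sites. Put $s$ and the last customer together, far away.

**Statement (iii).** Take $M=\lceil\gamma|E|\rceil$, $p=k$ and $r=M$. Number the vertices and the edges, and let $R=\max\{|V|,|E|\}$. The leader has a site $(a,-R)$ for each vertex $a$. The follower has a site $(-4R,e)$ for each edge $e$.

For each endpoint $a$ of each edge $e$, put a customer of demand one at $(a,e)$. Its utilities are $2$ for leader site $a$, $1$ for the other leader sites and for follower site $e$, and $1/W$ for the other follower sites. Condition (1) holds.

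If $X$ is a cover, the follower receives at most $(1/3+1/2)M+1$. If $X$ misses $M$ edges, the follower receives at least $M$. The gap is $M/6-1=\Omega(W)$. So an $\varepsilon_0$-optimal $X$ misses fewer than $M$ edges exactly in the Yes case.

**Statement (iv).** In Grid Tiling with $\le$, we are given nonempty sets $S_c\subseteq[R]^2$ for the cells $c\in[k]^2$. A *tiling* chooses $(a_c,b_c)\in S_c$ so that $a_c\le a_{c+(1,0)}$ and $b_c\le b_{c+(0,1)}$ wherever these cells exist. Under the exponential time hypothesis, the existence of a tiling cannot be decided in time $f(k)R^{o(k)}$ (Cygan et al., 2015, Chapter 14).

Assume $k\ge3$, and take $p=k^2$, $r=1$, unit demands, and $\theta=1/(8W)$.

- For each cell $c$ and $(a,b)\in S_c$, create a *cell site* at $40Rc-(a,b)$.
- For each cell $c$, create four customers at $40Rc\pm(10R,0)$ and $40Rc\pm(0,10R)$. Their utility at distance $d$ is $\theta^{2\min\{d,15R\}}$.
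- For cells $c$ and $c+e$, with $e\in\{(1,0),(0,1)\}$, let $z=40Rc+20Re$. Create *test sites* at $z+te$ for $t=\frac12,\frac32,\dots,R-\frac12$. Put a customer at $z$, with utility $1$ for these sites and $\theta$ for all others.

Condition (1) holds, the instance has polynomial size, and $W<6k^2$.

Say that a site *covers* a customer if it offers more than that customer's minimum utility. A cell site covers the four customers of its cell. A test site covers the customer at $z$ and the two at $z\pm10Re$. The *margin* is the number of customers who strictly prefer the leader minus the number who strictly prefer the follower. Distinct utilities of a customer differ by a factor of at least $1/\theta$, so $g$ is within $1/8$ of $(W+\text{margin})/2$.

Suppose first that $X$ has one site in every cell. A response at a cell site leaves margin $4k^2-4$, because each pair of opposite customers in that cell is either split or tied. A response at a test site wins the customer at $z$. It leaves margin $4k^2-5$ if it also wins both customers at $z\pm10Re$, and at least $4k^2-3$ otherwise.

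For $e=(1,0)$, these two customers are at distances $10R+t$ and $10R-t$ from the test site. They are at distances $10R+a_c$ and $10R-a_{c+e}$ from $X$. So some test site wins both if and only if $a_c>a_{c+e}$. The vertical case is symmetric. The worst margin is therefore $4k^2-4$ for a tiling and $4k^2-5$ otherwise.

Any other $X$ of size $k^2$ covers $Q\le4k^2-1$ customers. One of its sites is best in $X$ for at least $\lceil Q/k^2\rceil$ of them. By opening that site, the follower leaves margin at most $Q-\lceil Q/k^2\rceil\le4k^2-5$.

Every tiling thus beats every other solution by at least $1/4$. For $\varepsilon=1/(24k^2)$ we have $\varepsilon W<1/4$, so an $\varepsilon$-optimal solution is a tiling whenever one exists. An algorithm as in (iv) would then decide Grid Tiling with $\le$ in time $f'(k)R^{o(k)}$. ∎
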